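# Randomized Semi-Online Monotonic Consistent Caching Has a Polylogarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-online model of monotonic consistent caching (MCC), introduced by An and Cao, a cache knows its reads in advance and learns of writes only as they occur. Existing guarantees compare a policy with the best schedule that selects versions lazily. We ask what unknown writes cost when the offline optimum may select any valid versions.

For cache size $k\ge2$, reads of total size $m\ge2$ and any staleness bound $s$, we prove that there is a randomized $O(\log k\log m)$-competitive policy against an oblivious adversary. We also prove a lower bound of $\Omega(\min\{s,\sqrt k,\log m/\log\log m\})$ for randomized policies. The bounds agree up to a factor $O((\log\log m)^2)$ when $s\ge\log m$ and $3\log^2m\le k\le\log^{O(1)}m$. Finally, we give a deterministic policy with ratio $O(\sqrt{k\log m}+\log m)$. We do not claim that the policies run in polynomial time.

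## 1 Introduction

Applications often let their caches serve slightly stale data to save database reads. Monotonic consistent caching (MCC) [1] specifies when this is safe. Each request must see a single database snapshot, no item may go back to an older version, and no item may be more than $s$ versions behind. The cache thus decides both what to evict and which versions to read.

An and Cao [1] study two rules for the second decision. When the cache cannot answer a request, `Lazy` uses the oldest admissible snapshot and `Eager` uses the latest. Either rule can be far from optimal, whatever is evicted.

**Example 1:** Let $m$ be the total size of the read requests.

(a) An item $d$ is written $s$ times. It is then written and read, $s+1$ times over. `Lazy` fetches versions $1,\dots,s+1$, whereas version $s+1$ alone answers all the reads. `Lazy` loses a factor $m=s+1$.

(b) Let $H$ be a set of $s$ items, and let the cache hold $s+1$ items. Repeat the following $s+1$ times: write $H$, then read $H$ together with a previously unread item. Every read is a miss, so `Eager` fetches $m=(s+1)^2$ item versions. Keeping the snapshot of the first read costs $2s+1$. `Eager` loses a factor of at least $\sqrt m/2$. □

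The *semi-online model* of [1] describes a cache that holds a batch of reads while invalidations arrive unannounced. For this model, [1] gives a 2-competitive policy and an ML-augmented policy that is 18-competitive under arbitrary predictions. Both are measured against the best `Lazy` schedule, so they do not bound the loss in Example 1. This raises a question: *how close can a cache that knows the reads, but not the writes, come to the best of all MCC schedules?*

**Contributions.** We show that a polylogarithmic factor is attainable with randomization, and that a constant factor is not. Throughout, the adversary is oblivious and computation is unrestricted.

*Upper bound.* For cache size $k$, let $w=\lceil\log k\rceil+1$. There is a randomized semi-online policy with competitive ratio
$$6w\ln m+10w+8 .$$
The ratio depends neither on $s$ nor on the number of writes.

*Lower bound.* For every integer $q\ge2$, if $s\ge q$ and $k\ge3q^2$, some batch of size at most $12q^{q+2}$ forces a ratio of at least $(q-1)/14$, even with randomization. Hence the factor $\log m$ cannot be removed, or replaced by a polylogarithm of $k$ and $s$.

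*Determinism.* For $n\ge2$ reads, a deterministic policy has ratio $O(\sqrt{k\log n}+\log n)$, again for every $s$.

The upper bounds rest on one property of the model. A schedule designed for a *wrong* guess of the future writes remains monotonic and consistent once its snapshots are capped at the present. Capped schedules can moreover be combined by minima and maxima. The randomized policy repeatedly guesses $O(\log k)$ futures and adopts, for each read, the oldest snapshot that their optimal schedules use.

**Summary & organization.** Section 2 fixes the model. The results appear in the following order.

- We prove the lower bound (Section 3.1) and a principle for combining schedules (Section 3.2).
- We give a policy for writes drawn from a known, arbitrarily correlated distribution (Section 4).
- We remove the distribution (Section 5.1) and give the deterministic policy (Section 5.2).

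**Related Work.** Three lines of work are relevant.

*Consistent caches.* Caches with snapshot and freshness guarantees were developed in [6, 9, 10]. An, Cao and Zhao [2] study consistent caching for transactions over a single-version database. Closest to this paper is [1], from which we take MCC and the semi-online model. Besides the guarantees above, it shows that the offline problem is NP-hard with `Eager` and polynomial with `Lazy`. Our benchmark is unrestricted in its choice of versions, so our lower bound does not conflict with the constant ratios in [1].

*Paging.* Without writes, known reads are served optimally by Belady's rule [3]. For unknown reads the optimal ratios are $k$ deterministically [12] and $\Theta(\log k)$ with randomization [5]. Our losses have a different source: in our lower bound, all items fit in the cache.

*Minimax and posteriors.* The passage from distributions to worst-case inputs is Yao's principle [14]. Kesselheim, Molinaro, Patton and Singla [7] develop it into a method for online problems such as fractional set cover and load balancing. They track the posterior of the offline optimum and apply martingale inequalities. We follow that route in Lemma 6 and Theorem 8. Sampling from a posterior is due to Thompson [13], and the symmetry between a sample and the truth is central to its analysis by Russo and Van Roy [11]. Closure under minima and maxima is familiar from consistent cuts of distributed executions [8]. What we add is the capping of schedules, the use of the minimum of logarithmically many samples, and the analysis of the resulting refetches.

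## 2 Preliminary

We restate the model of [1]. Items have unit size, and $\log$ has base 2.

**Requests and versions.** A *batch* is a list of $n\ge1$ reads $R_1,\dots,R_n$. Each is a nonempty set of at most $k$ items of a finite database. The *size* of the batch is $m=\sum_i|R_i|$. A *sequence* $\ell$ inserts finitely many writes, also sets of items, before and between the reads.

Let $t_i$ be the number of writes before $R_i$, with $t_0=0$. *Snapshot* $l$ is the database after $l$ writes. It holds item $d$ in version $v_d(l)$, the number of those writes that contain $d$. The *history* $h_i$ is the prefix of $\ell$ ending with $R_i$. It determines each $v_d$ on $\{0,\dots,t_i\}$.

**MCC schedules.** A schedule answers each $R_i$ from one snapshot $x_i\le t_i$, which gives consistency. The vector $x$ is *valid* if it satisfies monotonicity and freshness:

- **(M)** $v_d(x_i)\le v_d(x_j)$ whenever $i<j$ and $d\in R_i\cap R_j$;
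- **(F)** $v_d(x_i)\ge v_d(t_i)-s$ whenever $d\in R_i$.

The cache starts empty and holds at most $k$ item versions. When $R_i$ is answered, it must hold version $v_d(x_i)$ of every $d\in R_i$. The *cost* is the number of item versions fetched, and $\mathrm{OPT}(\ell)$ is the least cost of a schedule for $\ell$.

**Semi-online policies.** A policy knows $k$, $s$ and the batch, and answers $R_i$ after seeing $h_i$. It is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}(\ell)$ on every fixed sequence $\ell$ over the batch.

**Remark.** In [1] a schedule does nothing when the cache can already answer the request. We allow a fetch in that case, which changes no result. To remove such fetches, simulate the schedule and act only when the real cache cannot answer. Then fetch the missing versions that the simulation reads, and on overflow evict only versions absent from the simulated cache. Real answers are never newer than simulated ones, so (M) persists. Each stay of a version in the simulated cache causes at most one real fetch.

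## 3 Implications of Unknown Writes

We first show that unknown writes have a superconstant price (Section 3.1). We then identify the structure that known reads provide (Section 3.2).

### 3.1 A Lower Bound

Reading a recent version of one item can commit the cache to many later fetches.

**Example 2:** Write a large set $H$, then write $\{g,u\}$. Next read $\{g\}$, $\{g,u\}$ and $\{u\}\cup H$. Suppose that the first read sees the new $g$. By monotonicity so does the second, which by consistency sees the new $u$. In the same way, the third read must see the new version of all of $H$. □

We nest this effect so that a policy faces it $q$ times, while the optimum refreshes $H$ once.

**Theorem 1:** *Let $q\ge2$ and $N\ge1$ be integers, $s\ge q$ and $k\ge3q^2$. There are a batch of size at most $12Nq^{q+2}$ and a distribution of sequences over it such that*

1. *$\mathrm{OPT}(\ell)\le7q^2N$ for every sequence in the support; and*
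2. *every semi-online policy has expected cost at least $q^2(q-1)N/2$.*

*Hence no randomized policy has ratio below $(q-1)/14$ on this batch.* □

**Proof:** We use $3q^2$ items: a set $H$ of size $q^2$, sets $G_1,\dots,G_q$ of size $q$, and items $u_{r,j}$ for $1\le r,j\le q$.

*Reads.* Let $T_{q+1}$ be the empty list. For $r\le q$, the list $T_r$ begins with $q$ reads of $G_r$, called *probes*. Then, for $j=q,q-1,\dots,1$, it contains *part $j$*, which is
$$\text{a copy of }T_{r+1},\qquad G_r\cup\{u_{r,j}\},\qquad \{u_{r,j}\}\cup H .$$
The batch consists of $N$ copies of $T_1$, called *epochs*. An epoch has $3(q+\dots+q^q)\le6q^q$ reads, each of size at most $2q^2$.

*Writes.* For each epoch, draw $J_1,\dots,J_q$ independently and uniformly from $\{1,\dots,q\}$. The epoch's copy of $T_1$ is *active*. Within the active $T_r$, the copy of $T_{r+1}$ in part $J_r$ is active. For $r\le q$, *round $r$* consists of these writes.

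- Just before the active $T_r$, write $H$. Next write $G_r\cup\{u_{r,j}\}$ for $j=1,\dots,q$. Then write $G_r$ another $s-q$ times.
- For each $j\le J_r$, write $G_r$ just before probe $j$ of the active $T_r$.

There are no other writes. *Level $j$* of $G_r$ is the version created by its $j$-th write in the round.

*(1) The optimum.* Call the position of the active, empty $T_{q+1}$ the *pivot*. All writes of the epoch precede it. After the pivot, use the current snapshot.

Before the pivot, answer the reads of $G_r$ in the active $T_r$ from the snapshot that creates level $J_r$. The staleness of $G_r$ is then at most $s$. If such a read contains $u_{r,j}$, then $j>J_r$, so it sees the version that $u_{r,j}$ had at the start of the epoch.

Answer all other reads before the pivot from the snapshot at the start of the epoch. In these reads, $H$ has staleness at most $q$, each $u_{r,j}$ has staleness at most 1, and any $G_r$ is still unwritten in the epoch.

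Thus (F) holds, and no item goes back in version. The epoch reads only its $3q^2$ initial versions, its $3q^2$ final versions, and $q^2$ versions at the levels $J_r$. All items fit in the cache, so the epoch costs at most $7q^2$.

*(2) The policy.* It suffices to consider deterministic policies. Fix a round and everything before it, and put $J=J_r$. Let $X_j$ be the level read at probe $j$ when $J=q$. The policy reads the same level whenever $J\ge j$, since it has seen the same history. By (F), $X_j\ge j$. Let $K=\{j:X_j=j\}$ and $\kappa=|K|$.

Suppose that $J<q$ and $J\notin K$. Then the policy has read level $J+1$ or higher. As in Example 2, the last two reads of part $J+1$ force it to read the version of $H$ written in this round. Indeed, those reads precede the next write to $H$. This costs $q^2$, and happens with probability at least $(q-1-\kappa)/q$.

The policy also reads level $j$ of $G_r$ for every $j\in K$ with $j\le J$. The expected cost of this is
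$$\sum_{j\in K}q\cdot\frac{q-j+1}{q}\ \ge\ \frac{\kappa(\kappa+1)}2 .$$
The total is at least $q(q-1-\kappa)+\kappa(\kappa+1)/2$. This expression is nonincreasing on $\kappa=0,\dots,q$, so it is at least $q(q-1)/2$. We counted only versions written in this round, so the bounds for the $qN$ rounds add. □

Taking $N$ large shows that an additive constant in the definition of competitiveness would not avoid the bound.

### 3.2 Characterizations

**Eviction.** Known reads let us settle eviction in advance. Fix an optimal schedule $P_0$ for the batch without writes, which fetches items only when they are read. Erasing version numbers turns any schedule for $\ell$ into one for the write-free batch. Hence $\mathrm{cost}(P_0)\le\mathrm{OPT}(\ell)$.

A *link* is a triple $e=(d,i,j)$ such that $R_i$ and $R_j$, with $i<j$, are consecutive among the reads containing $d$. There are at most $m$ links. A vector $x$ *changes on* $e$ if $v_d(x_i)\ne v_d(x_j)$. The link is *retained* if $P_0$ keeps $d$ cached from $R_i$ to $R_j$, and it *spans* $a$ if $i<a\le j$. At most $k$ retained links span any index $a$, since their items are distinct and are cached together.

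Our policies cache the same items as $P_0$, each in the version last read. A retained link on which the answers change is a *refetch*. Therefore
$$\text{cost}\ \le\ \mathrm{OPT}(\ell)+\#\text{refetches}.\tag{1}$$

**Plans.** A *plan* for $h_a$ is an integer vector $y=(y_1,\dots,y_n)$ that satisfies (M) and has $0\le y_j\le t_{\min(j,a)}$ for all $j$. It assigns an existing snapshot to every read, including future reads, and need not satisfy (F). Whether $y$ is a plan depends only on the batch and $h_a$. For a valid vector $x$, its *cap at $a$* is $(\min(x_j,t_a))_{j\le n}$.

**Proposition 2:**

1. *A plan for $h_a$ is a plan for every history extending $h_a$.*
2. *Plans for $h_a$ are closed under coordinatewise minimum $\wedge$ and maximum $\vee$. The greatest is $\top_a=(t_{\min(j,a)})_{j\le n}$.*
3. *If $x$ is valid for some sequence extending $h_a$, then its cap at $a$ is a plan for $h_a$. The cap agrees with $x$ on indices up to $a$, and changes on a link only if $x$ does.* □

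**Proof:** Later writes do not alter $v_d$ on $\{0,\dots,t_a\}$, which gives (1). Each $v_d$ is nondecreasing, so it commutes with minima and maxima. These operations therefore preserve (M). The vector $\top_a$ is nondecreasing and hence satisfies (M). This gives (2). The cap reads version $\min(v_d(x_j),v_d(t_a))$ of $d$ at $R_j$, and $x_j\le t_a$ for $j\le a$. This gives (3). □

**A principle.** Our policies maintain a *standing plan* $z$ for the current history. It starts at $0$ and only increases. After updating $z$ at $R_a$, the policy answers from snapshot $z_a$.

Let $\gamma_d=v_d(z_j)$, where $R_j$ is the next unanswered read containing $d$. This counter never decreases, because $z$ increases and satisfies (M). In particular the answers satisfy (M), and only (F) needs attention.

We charge work to a comparison schedule as follows. Suppose that each item has a nondecreasing counter. An increase of the counter of $d$ from $\alpha$ to $\alpha'$ *passes* the schedule if the schedule reads some version $v$ of $d$ with $\alpha<v\le\alpha'$. For each item these intervals are disjoint, and every version read must be fetched. Hence
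$$\#\{\text{increases that pass a schedule}\}\ \le\ \text{cost of that schedule}.\tag{2}$$

## 4 A Competitive Policy for a Known Distribution

In this section $\ell$ is drawn from a known distribution of finite support over sequences with the given batch. No independence is assumed. Fix an optimal schedule for each sequence, and let $x^*$ be the resulting random snapshot vector. Put
$$Q=\mathbb E[\mathrm{OPT}(\ell)]\ge1,\qquad w=\lceil\log k\rceil+1,\qquad\text{so that }2^{1-w}\le1/k .$$

For a history $h_a$ of positive probability, let $\theta_a$ be the least integer with $\Pr[x_a^*\le\theta_a\mid h_a]\ge\frac12$. Then $\theta_a$ is a possible value of $x^*_a$ given $h_a$, and $\Pr[x^*_a\ge\theta_a\mid h_a]\ge\frac12$. Let $\nu_a$ be the law of the cap of $x^*$ at $a$, conditioned on $h_a$ and on $x^*_a\ge\theta_a$. By Proposition 2, it is a distribution over plans for $h_a$.

**The `pMCP` policy.** The policy, shown in Algorithm 1, keeps a *guard* $g_d\le\gamma_d$ for each item. It raises an *alarm* when the guards do not certify freshness. Every $k$-th alarm is a *reset*, and the others are *sampling alarms*.

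> **ALGORITHM 1:** The `pMCP` policy
>
> Initially $z=0$, and $g_d=0$ for every item $d$. Upon $R_a$:
>
> 1. If $g_d\ge v_d(t_a)-s$ for all $d\in R_a$, go to line 5. Otherwise raise an alarm.
> 2. If the number of alarms so far is a multiple of $k$, set $z\leftarrow\top_a$.
> 3. Otherwise draw $w$ independent plans from $\nu_a$, let $y^a$ be their minimum, and set $z\leftarrow z\vee y^a$.
> 4. Set $g_d\leftarrow\max(g_d,v_d(\theta_a))$ for all $d\in R_a$.
> 5. Answer $R_a$ from snapshot $z_a$.

**Properties.** By Proposition 2, $z$ is a standing plan. After an alarm $z_a\ge\theta_a$, so line 4 preserves $g_d\le\gamma_d$. Snapshot $\theta_a$ satisfies (F) for $R_a$, because some valid vector uses it after the same history. Without an alarm, (F) follows from line 1. So the answers are always valid.

The guards and alarms depend only on the history, and never on the samples. We use two consequences.

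- Given $\ell$, the alarms are fixed and all samples are independent.
- Given $h_a$ and the samples drawn before $R_a$, the sequence $\ell$ has its conditional law given $h_a$ alone, and is independent of the samples drawn at $R_a$.

**Theorem 3:** *The expected cost of `pMCP` under the known distribution is at most $(6w\ln m+10w+8)\,Q$.* □

**Analysis.** We count the alarms, divide the refetches into three types, and bound each type. Let $A$ be the number of alarms.

**Lemma 4:** $\mathbb E[A]\le2Q$. □

**Proof:** Fix a history $h_a$ with an alarm, and an item $d$ that fails the test in line 1. Before the alarm, $g_d<v_d(t_a)-s\le v_d(x^*_a)$. With conditional probability at least $\frac12$ we have $x^*_a\le\theta_a$, and then the increase of $g_d$ passes the optimal schedule. Sum over $a$ and apply (2) to the guards. □

Consider a retained link $e=(d,i,j)$ that spans no reset. Let $r\le i$ be the last reset up to $j$, or $r=0$ if there is none. Let $S_e$ be the set of sampling alarms in $(r,j]$, so $|S_e|<k$. If $S_e\neq\emptyset$, the *leader* of $e$ is the earliest $a\in S_e$ that maximizes $v_d(y^a_j)$.

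**Lemma 5:** *Every refetch $e=(d,i,j)$ is of one of the following types.*

- *Type 0: $e$ spans a reset.*
- *Type 1: $e$ has a leader, and one of the leader's $w$ samples changes on $e$.*
- *Type 2: $e$ spans a sampling alarm $a$ such that $v_d(y^a_i)$ exceeds the value of $\gamma_d$ just before that alarm.* □

**Proof:** Suppose that $e$ spans no reset. The version of $d$ answered at $R_j$ is the largest of $v_d(t_r)$ and the values $v_d(y^a_j)$ for $a\in S_e$. It exceeds the version answered at $R_i$, which is at least $v_d(t_r)$. Hence $e$ has a leader $a$, and the answer at $R_j$ is $v_d(y^a_j)$. Since $a$ is the earliest maximizer, this exceeds the value of $v_d(z_j)$ just before $a$.

Suppose further that no sample of $a$ changes on $e$. Then $v_d(y^a_i)=v_d(y^a_j)$. If $a\le i$, the answer at $R_i$ would be at least this version, and $e$ would not be a refetch. So $i<a\le j$. Just before $a$ we then have $\gamma_d=v_d(z_j)$, and $e$ is of type 2. □

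A link has only one leader. Type 1 can therefore be charged to the samples of a single alarm, although the standing plan combines many alarms.

**Lemma 6:** *The expected number of refetches of type 1 is at most $6w(1+Q\ln m)$.* □

**Proof:** For a link $e=(d,i,j)$, define
$$\pi_e=\Pr[x^*\text{ changes on }e],\qquad M_a=\Pr[x^*\text{ changes on }e\mid h_a],\qquad M=\max_aM_a .$$
The law $\nu_a$ conditions on an event of probability at least $\frac12$. By Proposition 2(3), a sample from $\nu_a$ thus changes on $e$ with probability at most $2M_a$.

Fix $\ell$ such that $e$ has a leader. This fixes $S_e$ and $M$. For $a\in S_e$ put $Y_a=v_d(y^a_j)$. Then $a$ is the leader exactly when $Y_a\ge\tau_a$, where
$$\tau_a=\max\big(\{0\}\cup\{Y_b+1:b\in S_e,\,b<a\}\cup\{Y_b:b\in S_e,\,b>a\}\big).$$
The threshold $\tau_a$ is independent of the samples of $a$. Condition on it, and let $p_a=\nu_a\{y:v_d(y_j)\ge\tau_a\}$. Then $a$ is the leader with probability $p_a^w$.

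For $a$ to be the leader and have a sample that changes on $e$, one sample must change and the other $w-1$ must reach $\tau_a$. This has probability at most
$$w\cdot2M\cdot p_a^{w-1}\ \le\ 2wM\,(2p_a^w+2^{1-w}).$$
The inequality follows by treating $p_a\ge\frac12$ and $p_a<\frac12$ separately. There is exactly one leader, so $\sum_{a\in S_e}\mathbb E[p_a^w\mid\ell]=1$. Also $|S_e|\,2^{1-w}\le1$. Summing over $a$ gives
$$\Pr[e\text{ is a refetch of type 1}\mid\ell]\le6wM .$$
This bound is trivial when $e$ has no leader.

The sequence $(M_a)$ is a martingale in $[0,1]$ with mean $\pi_e$. Doob's maximal inequality [4] states that a nonnegative martingale with mean $\pi_e$ satisfies $\Pr[M\ge\xi]\le\pi_e/\xi$ for $\xi>0$. Hence
$$\mathbb E[M]\le\frac1m+\int_{1/m}^1\frac{\pi_e}{\xi}\,d\xi=\frac1m+\pi_e\ln m .$$
Each change of $x^*$ needs its own fetch, so $\sum_e\pi_e\le Q$. Summing over at most $m$ links proves the lemma. □

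In type 2, all new samples indicate that the optimum has already read a newer version than the policy plans to read. The optimum behaves like one more sample, so it is overtaken reasonably often.

**Lemma 7:** *The expected number of refetches of type 2 is at most $4(w+1)Q+\mathbb E[A]/2$.* □

**Proof:** Condition on a history $h_a$ with a sampling alarm, and on all earlier samples. Let $e=(d,i,j)$ be a retained link spanning $a$. Let $Z$ be the value of $\gamma_d$ before the alarm, and put $p=\nu_a\{y:v_d(y_i)>Z\}$. The event $v_d(y^a_i)>Z$ has probability $p^w$. We compare it with the event
$$E_{a,e}:\qquad Z<v_d(x^*_i)\le v_d(y^a_i).$$

With probability at least $\frac12$ we have $x^*_a\ge\theta_a$. Given this, the cap of $x^*$ and the $w$ samples are independent with law $\nu_a$. The cap agrees with $x^*$ at $i$, since $i<a$. All $w+1$ plans read a version of $d$ above $Z$ at $R_i$ with probability $p^{w+1}$. In that case, by symmetry, the version read by $x^*$ is a smallest one with probability at least $1/(w+1)$. Thus
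$$\Pr[E_{a,e}]\ge\frac{p^{w+1}}{2(w+1)},$$
and so
$$p^w\ \le\ 2p^{w+1}+2^{-w}\ \le\ 4(w+1)\Pr[E_{a,e}]+\frac1{2k}.\tag{3}$$

On $E_{a,e}$, the alarm raises $\gamma_d$ from $Z$ to at least $v_d(y^a_j)\ge v_d(y^a_i)\ge v_d(x^*_i)$. This increase passes the optimal schedule. Distinct pairs $(a,e)$ give distinct increases, so by (2) at most $\mathrm{OPT}(\ell)$ of the events $E_{a,e}$ occur. At most $k$ retained links span each alarm. Summing (3) over $a$ and $e$ and taking expectations proves the lemma. □

**Proof of Theorem 3:** There are at most $A/k$ resets, and hence at most $A$ refetches of type 0. By (1) and Lemmas 4–7, the expected cost is at most
$$Q+2Q+6w(1+Q\ln m)+4(w+1)Q+Q .$$
Since $Q\ge1$, this is at most $(6w\ln m+10w+8)Q$. □

## 5 Competitive Policies for Arbitrary Writes

We now assume nothing about the writes. We treat randomized policies (Section 5.1) and then deterministic ones (Section 5.2).

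### 5.1 A Polylogarithmic Randomized Policy

**Theorem 8:** *For every $k\ge1$, $s\ge0$ and batch of size $m$, there is a randomized semi-online policy that is $\rho$-competitive against an oblivious adversary, where $\rho=6w\ln m+10w+8$ and $w=\lceil\log k\rceil+1$.* □

**Proof:** Use the eviction rule of Section 3.2, so that a policy only chooses snapshots. After any history $h_a$ and any valid earlier answers, the set of valid next answers is finite. It is nonempty because it contains $t_a$.

Let $\mathcal I$ be a finite set of sequences over the batch. Deterministic policies have finitely many behaviors on $\mathcal I$. Consider the finite zero-sum game in which a policy $\mathcal P$ pays $\mathrm{cost}(\mathcal P,\ell)-\rho\,\mathrm{OPT}(\ell)$ against $\ell\in\mathcal I$.

By Theorem 3, every distribution on $\mathcal I$ has a reply with nonpositive expected payment. After a history of probability zero, this reply uses current snapshots. By the minimax theorem, one randomized policy has nonpositive expected payment on every $\ell\in\mathcal I$. Extend it to all other histories by using current snapshots.

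A randomized policy is specified by a distribution on valid next answers for each history and list of earlier answers. Policies thus form a countable product of finite-dimensional simplices, which is compact. The expected cost on a fixed $\ell$ is a polynomial in finitely many coordinates. So the policies with expected cost at most $\rho\,\mathrm{OPT}(\ell)$ form a closed set. We have shown that any finitely many of these sets intersect. By compactness, all of them do. □

Let $\rho^*(k,s,m)$ be the best randomized ratio that is attainable on every batch of size at most $m$.

**Corollary 9:** *For $k\ge2$ and $m\ge4$,*
$$\Omega\Big(\min\Big\{s,\ \sqrt k,\ \frac{\log m}{\log\log m}\Big\}\Big)\ \le\ \rho^*(k,s,m)\ \le\ O(\log k\log m).$$
*If $s\ge\log m$ and $3\log^2m\le k\le\log^{O(1)}m$, then $\rho^*$ lies between $\Omega(\log m/\log\log m)$ and $O(\log m\log\log m)$.* □

**Proof:** The upper bound is Theorem 8. For the lower bound, apply Theorem 1 with $N=1$ and the largest $q$ such that $q\le s$, $3q^2\le k$ and $12q^{q+2}\le m$. If no $q\ge2$ qualifies, the minimum is bounded by a constant and $\rho^*\ge1$ suffices. □

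### 5.2 A Deterministic Policy

Without randomness, we replace the samples by the freshest plan that fits a budget. The difficulty is to decide how far ahead the budget must last.

Let $n\ge2$, and put
$$\lambda=\lceil\log n\rceil,\qquad c=\lceil\sqrt{2k/\lambda}\,\rceil,\qquad W=c\lambda .$$
Halving $\{1,\dots,n\}$ recursively gives a binary tree of intervals, called *blocks*. Each index lies in at most $\lambda$ blocks that are not singletons.

**The `dMCP` policy.** The policy works in phases. A phase starting at $R_a$ takes the largest block containing $a$ that no earlier phase has taken. Let $b$ be the last index of this block. For a plan $y$, define
$$\mathrm{New}(y)=\{(d,v_d(y_j)):\ a<j\le b,\ d\in R_j,\ v_d(y_j)>v_d(t_a)\}.$$

> **ALGORITHM 2:** One phase of `dMCP`
>
> Set $z\leftarrow\top_a$. For $i=a,\dots,b$:
>
> 1. While $z_i$ violates (F) and the phase has made fewer than $c$ boosts, make a *boost*. That is, choose a plan $y$ for $h_i$ that maximizes $y_i$ subject to $|\mathrm{New}(y)|\le W$, and set $z\leftarrow z\vee y$.
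> 2. If $z_i$ still violates (F), the phase is *exhausted*. End it and start a new phase at $R_i$.
> 3. Otherwise answer $R_i$ from $z_i$.
>
> If $R_b$ is answered, the phase is *complete*, and a new one starts at the next read, if any.

The zero plan is always eligible for a boost. Every phase answers its first read, so the singleton block at the start of a phase is always available. Thus `dMCP` is well defined. It maintains a standing plan and checks (F), so its answers are valid.

**Theorem 10:** *For every $k\ge1$, $s\ge0$ and batch of $n\ge2$ reads, `dMCP` is $(1+4\sqrt{2k\lambda}+2\lambda)$-competitive, where $\lambda=\lceil\log n\rceil$.* □

**Proof:** Fix $\ell$ and an optimal schedule with snapshot vector $x^*$. Write $\mathrm{OPT}$ for its cost. Call a block *heavy* if $x^*$ reads more than $W$ item versions for the first time within it, and *light* otherwise.

*Boosts.* In a phase with a light block, the cap of $x^*$ at $i$ is eligible for a boost at $R_i$. Indeed, versions written after $R_a$ are first read after $R_a$, and capping does not increase their number. The boost therefore gives $z_i\ge x^*_i$. For an item $d$ that violated (F), the increase of $\gamma_d$ passes the optimal schedule. By (2), these phases make at most $\mathrm{OPT}$ boosts in total.

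Phases with singleton blocks make no boosts. There are at most $\lambda\,\mathrm{OPT}/W$ other heavy blocks, each taken at most once. Their phases make at most $c\lambda\,\mathrm{OPT}/W=\mathrm{OPT}$ boosts. So there are at most $2\,\mathrm{OPT}$ boosts, and the number $F$ of exhausted phases is at most $2\,\mathrm{OPT}/c$.

*Phases.* A block is taken only after all its ancestors, so the taken blocks form a rooted subtree. The block of a complete phase is a leaf of this subtree, since no later phase starts inside it. Hence the subtree has at most $F$ internal nodes, and there are at most $2F+1$ phases.

*Refetches.* At most $2Fk$ retained links span the start of a phase. Any other refetch $(d,i,j)$ has both reads answered in one phase. Its version at $R_j$ exceeds $v_d(t_a)$, so it belongs to $\mathrm{New}(y)$ for some boost $y$ of that phase. Distinct refetches give distinct item versions, so there are at most $2W\cdot\mathrm{OPT}$ of these.

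By (1), the cost is at most $(1+4k/c+2c\lambda)\,\mathrm{OPT}$. Substituting $c$ gives the claim. □

## 6 Conclusion

We have bounded the price of unknown writes in MCC against schedules that choose versions freely. `Lazy` and `Eager` can lose a factor polynomial in the batch size. A randomized policy loses only $O(\log k\log m)$ against an oblivious adversary, whatever the staleness bound. A loss of $\Omega(\log m/\log\log m)$ is unavoidable once $s\ge\log m$ and $k\ge3\log^2m$.

Three questions remain open here. The first is whether a deterministic policy can have a polylogarithmic ratio. The second is whether a polynomial-time policy can. The third is whether the factors $\log k$ and $\log m$ must multiply.
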